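# Adaptive control of discrete time Markov processes with degenerate Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average cost control of the system $x_{n+1}=f(x_n,\alpha,v_n)+g(x_n,\alpha,v_n)w_n$, with Gaussian noise and an unknown parameter $\alpha$, is considered. The coefficients and the cost are bounded, continuous and Lipschitz in the state, and the Bellman equation has solutions of span at most $D$. The matrix $g$ may be singular, and no contraction, ergodicity or identifiability is assumed. When $f$ and $g$ are finite linear combinations of known functions, an adaptive control is constructed that changes its feedback $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ times and is $\varepsilon$-optimal with any prescribed probability less than 1. Tuned to a horizon $n$, it has regret $O(\sqrt n\log^2n)$, and the exponent $1/2$ is optimal. When the dependence on $k$ parameters is only of class $C^r$, the minimax regret of the worst model is asymptotic to $(k/r)D\log L\cdot n/\log n$, where $L>1$ is the Lipschitz constant of the dynamics.

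## 1. Introduction

Let $E=\mathbb R^d$, let $U$ be a compact metric space and let $A\subset\mathbb R^k$ be compact. The controlled process satisfies

$$x_{n+1}=f(x_n,\alpha^0,v_n)+g(x_n,\alpha^0,v_n)w_n,\tag{1}$$

where the $w_n$ are independent standard Gaussian vectors, $f$ and $g$ are known bounded continuous functions, and $\alpha^0\in A$ is unknown. The control $v_n\in U$ may depend on $x_0,v_0,\dots,x_n$ and on an independent randomization. Write $z=(x,v)$, and let $P^\alpha(z,\cdot)$ be the transition law. For a known bounded continuous $c$, the aim is to minimize $\limsup_n n^{-1}\sum_{t<n}c(z_t)$. Two assumptions on (1) are used throughout.

**(A1)** The function $c$ is Lipschitz in $x$ uniformly in $v$, and for some $L>1$,
$$|f(x,\alpha,v)-f(x',\alpha,v)|+|g(x,\alpha,v)-g(x',\alpha,v)|\le L|x-x'|.$$

**(A2)** There is $D>0$ such that for each $\alpha$ there are a number $\lambda_\alpha$ and a Borel function $h_\alpha:E\to[0,D]$ with
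$$\lambda_\alpha+h_\alpha(x)=\inf_{v\in U}\,[c(x,v)+P^\alpha h_\alpha(x,v)].\tag{2}$$

By (A2), the optimal expected cost of $n$ steps with known $\alpha$ is within $D$ of $n\lambda_\alpha$. The loss due to adaptation is measured by the minimax regret
$$R_n=\inf_{\text{strategies}}\ \sup_{\alpha\in A,\ x\in E}E^\alpha_x\sum_{t<n}(c(z_t)-\lambda_\alpha).$$

Duncan, Pasik-Duncan and Stettner [3] obtained adaptive controls that stop changing after a finite time and fail to be $\varepsilon$-optimal only with exponentially small probability. Their general theory needs only weak continuity of the transition law, together with ergodic assumptions and a finite family of almost optimal controls. The exponent and the learning time come from compactness. For (1) they verify the assumptions when $g=g(x)$ has a bounded inverse. This leaves the question of how fast adaptation can be when the transition law has no density.

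The regret bounds of order $\sqrt n$ for nonlinear systems that I know do not answer it. Kakade et al. [6] treat a linearly parametrized $f$ with noise covariance $\sigma^2I$. The bounds in [11] are proportional to a Lipschitz constant of the value function, and those in [2] grow exponentially with the planning horizon. The results of [5, 14] need bounds on eluder dimensions and covering numbers that (A1) and (A2) do not provide. The nonparametric results of [7, 10] assume continuity in total variation. For general weakly Lipschitz kernels, exponential growth in the horizon is unavoidable [9].

The main result here (Theorem 2) is that this obstruction disappears when $f$ and $g$ are finite linear combinations of known functions, for example polynomials in $\alpha$. Under (A1) and (A2) the regret is then $O(\sqrt n\log^2n)$, whatever the rank of $g$ and however large $L$ is. Smoothness cannot replace this structure. Analytic dependence on $\alpha$ still gives $O(n^{1-\kappa})$, but $C^r$ dependence gives order $n/\log n$ in the worst case, and $C^\infty$ dependence need not give any power saving (Theorems 3 and 4).

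The reason is a cancellation. Learning the transition law at spatial resolution $\sigma$ costs about $\log(1/\sigma)$ in cumulative squared Hellinger distance. On the other hand, the part of the value function that lives below that resolution has an average conditional variance of only about $1/\log(1/\sigma)$.

Several tools are borrowed. They are the multilevel splitting of an expectation [4], the telescoping of variances [16] and its use with the Hellinger distance [14], learning by ellipsoids [1], the determinant criterion of [8], the reduction to blocks of finite length [15], and the rejection of hypotheses that violate their cost guarantee [12].

Section 2 contains a robustness inequality and Section 3 an estimator. They are combined in Section 4. Smooth and analytic families are studied in Section 5, and lower bounds are given in Section 6.

The following notation is used.

- $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm.
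- $\gamma_\sigma$ is the law $N(0,\sigma^2I)$ on $E$.
- $\rho_\sigma(\mu,\nu)$ is the Hellinger distance between $\mu*\gamma_\sigma$ and $\nu*\gamma_\sigma$, that is, the $L^2$ distance between the square roots of their densities.
- $C$ denotes constants that depend only on the model and may change from line to line.

If $\xi_t$ are martingale differences with $|\xi_t|\le b$ and $a>0$, then Hoeffding's lemma and the maximal inequality give, with probability at least $1-\delta$,
$$\sum_{t<n}\xi_t\le an+\frac{b^2}{2a}\log\frac1\delta\qquad\text{for all }n.\tag{3}$$

## 2. Uniform robustness of discounted controls

The Gaussian form of (1) is not needed in this section. Let $c$ be as above and let $P$ be a transition kernel from $E\times U$ to $E$ with the following properties.

**(B1)** For bounded continuous $\varphi$ the function $P\varphi$ is continuous, and the Lipschitz constant of $P\varphi(\cdot,v)$ is at most $L$ times that of $\varphi$.

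**(B2)** Equation (2) for $P$ has a solution $(\lambda,h)$ with $0\le h\le D$.

Each $P^\alpha$ has these properties. Fix an integer $J\ge1$ and put
$$\varepsilon=2^{-J},\qquad \beta_j=1-2^{-j},\qquad \sigma_j=\varepsilon L^{-2^jJ},\qquad j=0,\dots,J.\tag{4}$$
Let $V_j$ be the bounded continuous fixed point of $T_jV=\min_v[c+\beta_jPV]$, and let $W_j=V_j-2^j\lambda$.

**Lemma 1.** *If (B1) and (B2) hold, then $|W_j|\le D$ and*
$$|W_j(x)-W_j(y)|\le C\varepsilon(1+|x-y|/\sigma_j).$$

*Proof.* Let $F=2^j\lambda+h$. Since $0\le h\le D$, equation (2) gives $T_jF\le F$ and $T_j(F-D)\ge F-D$. Hence $F-D\le V_j\le F$, which is the first assertion.

Let $i=2^jJ$, so that $\beta_j^i\le\varepsilon$. The function $V_j-T_j^i0$ lies between $\beta_j^i\inf V_j$ and $\beta_j^i\sup V_j$, so its oscillation is at most $2D\varepsilon$. By (B1), $T_j^i0$ has Lipschitz constant at most $CL^i=C\varepsilon/\sigma_j$. ∎

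**Lemma 2.** *Let $\varepsilon,\sigma>0$. Suppose that $|\varphi|\le B$ and $|\varphi(x)-\varphi(y)|\le B\varepsilon(1+|x-y|/\sigma)$. Then for all probability measures $\mu,\nu$ and all $a\in(0,1]$,*
$$|\mu(\varphi)-\nu(\varphi)|\le a\operatorname{Var}_\mu\varphi+C\big(\varepsilon+a^{-1}\rho_\sigma^2(\mu,\nu)\big),$$
*where $C$ depends only on $B$ and $d$.*

*Proof.* Convolving a probability measure with $\gamma_\sigma$ changes the integrals of $\varphi$ and $\varphi^2$, and hence the variance, by at most $C\varepsilon$. So $\mu$ and $\nu$ may be replaced by the convolved measures. Let $\pi,\pi'$ be their densities and let $\Delta=\sqrt\pi-\sqrt{\pi'}$. Integrate $\varphi-\int\varphi\pi$ against $\pi-\pi'=2\sqrt\pi\,\Delta-\Delta^2$. The Cauchy–Schwarz inequality bounds the absolute value of the result by
$$2\rho_\sigma(\operatorname{Var}_\pi\varphi)^{1/2}+2B\rho_\sigma^2\le a\operatorname{Var}_\pi\varphi+(a^{-1}+2B)\rho_\sigma^2.\qquad∎$$

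**Theorem 1.** *Assume (B1) and (B2), and let $u:E\to U$ be a Borel minimizer in $V_J=T_JV_J$. There is a continuous function $\Psi$ with $|\Psi|\le C$ such that for every $x\in E$, with $z=(x,u(x))$, and every probability measure $\nu$ on $E$,*
$$c(z)-\lambda\le\Psi(x)-\nu(\Psi)+CJ2^{-J}+C\sum_{j=0}^J2^{J-j}\rho_{\sigma_j}^2(P(z,\cdot),\nu).\tag{5}$$
*The constant depends only on $d$, $L$, $D$ and the Lipschitz constant of $c$.*

*Proof.* Write $\mu=P(z,\cdot)$ and $\rho_j=\rho_{\sigma_j}(\mu,\nu)$.

*Step I.* The equation for $V_j$ gives $W_j(x)\le c(z)-\lambda+\beta_j\mu(W_j)$, with equality for $j=J$. Thus
$$\mu(W_j)-W_j(x)\ge\lambda-c(z)-D2^{-j},\qquad \mu(W_J)-W_J(x)\le\lambda-c(z)+D\varepsilon.\tag{6}$$
The function $Y_j=W_j-W_J+2D$ takes values in $[0,4D]$, and (6) gives $\mu(Y_j)\ge Y_j(x)-2D2^{-j}$. Therefore
$$\operatorname{Var}_\mu Y_j\le\mu(Y_j^2)-Y_j^2(x)+16D^22^{-j}.$$
Apply Lemma 2 to $Y_j^2$ with $\sigma=\sigma_J$ and $a=\min\{1,(128D^2)^{-1}\}$. Since $\operatorname{Var}_\mu(Y_j^2)\le64D^2\operatorname{Var}_\mu Y_j$, it gives
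$$\mu(Y_j^2)\le\nu(Y_j^2)+\tfrac12\operatorname{Var}_\mu Y_j+C(\varepsilon+\rho_J^2).$$
Consequently,
$$\operatorname{Var}_\mu Y_j\le2\big(\nu(Y_j^2)-Y_j^2(x)\big)+C(2^{-j}+\rho_J^2).\tag{7}$$

*Step II.* Write $W_J=W_0+\sum_{j=1}^J(W_j-W_{j-1})$. By Lemma 1, the term with index $j\ge0$ satisfies the hypothesis of Lemma 2 with $\sigma=\sigma_j$. Use that lemma with $a=2^{j-J}$. The variance of $W_0$ is at most $D^2$. The variance of $W_j-W_{j-1}=Y_j-Y_{j-1}$ is at most $2\operatorname{Var}_\mu Y_j+2\operatorname{Var}_\mu Y_{j-1}$. Hence
$$\nu(W_J)-\mu(W_J)\le6\sum_{j=0}^J2^{j-J}\operatorname{Var}_\mu Y_j+CJ\varepsilon+C\sum_{j=0}^J2^{J-j}\rho_j^2.$$
Let $Z=12\sum_j2^{j-J}Y_j^2$, so that $0\le Z\le384D^2$. By (7), the first term on the right is at most $\nu(Z)-Z(x)+CJ\varepsilon+C\rho_J^2$. Together with the second inequality in (6), this proves (5) with $\Psi=W_J-Z$. ∎

## 3. Estimation of smoothed transition laws

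The estimator has to work without knowing the covariance, which may be arbitrarily close to singular. A small approximation error is allowed, for use in Section 5.

Let $A'\subset A$ be compact and let $\varepsilon,\sigma,\delta\in(0,1/2]$. Let $\phi_1=1,\phi_2,\dots,\phi_q$, with $q\ge2$, be continuous functions from $A'$ to $[-1,1]$, and put $m=q^2$. Let $f_i,g_i$ be Borel functions of $z$ with $\sum_i(|f_i|^2+|g_i|^2)\le B$. Suppose that for all $z$ and all $\alpha\in A'$,
$$\Big|f(x,\alpha,v)-\sum_i\phi_i(\alpha)f_i(z)\Big|+\Big|g(x,\alpha,v)-\sum_i\phi_i(\alpha)g_i(z)\Big|\le c_0m^{-2}\varepsilon\sigma,\tag{8}$$
where $c_0>0$ is a sufficiently small constant depending only on $d$. In this section $C$ may depend on $B$ but not on $m$.

**Proposition 1.** *Under (8) there are an integer $N$ with $m\le N\le Cm\log(m/(\varepsilon\sigma))$ and nonempty compact sets $A_t\subset A'$, determined by $x_0,v_0,\dots,x_t$, that change at most $N$ times and have the following property. For every strategy, every initial state and every $\alpha^0\in A'$, with probability at least $1-\delta$, one has $\alpha^0\in A_t$ for all $t$ and*
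$$\sum_{t=0}^\infty\Big(\sup_{\alpha\in A_t}\rho_\sigma^2\big(P^\alpha(z_t,\cdot),P^{\alpha^0}(z_t,\cdot)\big)-C\varepsilon^2\Big)^+\le Cm^4N\log(N/\delta).\tag{9}$$

*Proof. Step I: moment matrices.* Let $M^\alpha(z)$ be the second moment matrix of the vector $(1,y)$, where $y$ has the law $P^\alpha(z,\cdot)*\gamma_\sigma$. Let $\theta(\alpha)=(\phi_i(\alpha)\phi_j(\alpha))_{i,j}\in[-1,1]^m$, and let $\Theta$ be the convex hull of $\theta(A')$.

If $f$ and $g$ are replaced by the sums in (8), the moment matrix takes the form $M(z,\theta(\alpha))$, where $M(z,\cdot)$ is linear on $\mathbb R^m$ with norm at most $C$. The means are bounded and the covariances are at least $\sigma^2I$, so
$$M(z,\theta)\succeq C^{-1}\sigma^2I\qquad(\theta\in\Theta).\tag{10}$$
Put $\zeta=c_0m^{-2}\varepsilon$. The $L^2$ norm of $a+\langle b,y\rangle$ is at least $\sigma|b|$, and the replacement changes it by at most $\zeta\sigma|b|$. Hence
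$$(1-\zeta)^2M(z,\theta(\alpha))\preceq M^\alpha(z)\preceq(1+\zeta)^2M(z,\theta(\alpha)).\tag{11}$$

Two nondegenerate Gaussian laws with moment matrices $M_1,M_2$ have relative entropy $\frac12\sum_i(s_i-1-\log s_i)$, where the $s_i$ are the eigenvalues of $M_2^{-1}M_1$. The squared Hellinger distance is bounded by this entropy and by 2. It is therefore at most $C\min\{1,\eta^2\}$ whenever, for some positive definite $\bar M$, both matrices $\bar M^{-1/2}M_i\bar M^{-1/2}$ are within $\eta$ of $I$.

*Step II: the estimator.* Time is divided into phases. In each phase an ellipsoid
$$\mathcal E=\{\theta_c+Sb:|b|\le1\}\subset\mathbb R^m$$
is fixed, and $A_t=\{\alpha\in A':\theta(\alpha)\in\mathcal E\}$. The first ellipsoid is the ball of radius $\sqrt m+1$ about 0.

Let $\bar M_t$ maximize the determinant on the compact convex set $\{M(z_t,\theta):\theta\in\mathcal E\cap\Theta\}$. Define linear maps $\Phi_t,\Lambda_t$ and a number $\omega_t$ by
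$$\Phi_t\theta=\bar M_t^{-1/2}M(z_t,\theta)\bar M_t^{-1/2},\qquad\Lambda_t=\Phi_tS,\qquad\omega_t=|\Lambda_t|.$$
For $\theta\in\mathcal E\cap\Theta$,
$$\operatorname{tr}\Phi_t\theta\le d+1,\qquad|\Phi_t\theta-I|\le2\omega_t.\tag{12}$$
The first inequality is the first order condition for the maximum of $\log\det$. The second holds because $I\in\Phi_t\mathcal E$. By (11) and (12),
$$|\bar M_t^{-1/2}M^\alpha(z_t)\bar M_t^{-1/2}-\Phi_t\theta(\alpha)|\le C_d\,\zeta\qquad(\alpha\in A_t),\tag{13}$$
where $C_d$ depends only on $d$.

Let $s_t=\min\{1,\omega_t^{-2}\}$ if $\omega_t\ge\varepsilon$, and $s_t=0$ otherwise. If $\alpha^0\in A_t$, then (12), (13) and Step I give
$$\sup_{\alpha\in A_t}\rho_\sigma^2\big(P^\alpha(z_t,\cdot),P^{\alpha^0}(z_t,\cdot)\big)\le Cs_t\omega_t^2+C\varepsilon^2.\tag{14}$$
After $x_{t+1}$ is observed, form
$$X_t=\bar M_t^{-1/2}\big[(1,x_{t+1})(1,x_{t+1})^T+\operatorname{diag}(0,\sigma^2I)\big]\bar M_t^{-1/2}.$$

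Let $\Gamma\ge1$ be a number chosen below. The phase ends as soon as $\sum s_t\omega_t^2\ge\Gamma$, where sums run over the current phase. This sum never exceeds $2\Gamma$. At the end of the phase put
$$G=\sum s_t\Lambda_t^*\Lambda_t,\qquad y=\sum s_t\Lambda_t^*(X_t-\Phi_t\theta_c).$$
The largest eigenvalue $\tau$ of $G$ is at least $\Gamma/m$. Let $e$ be a corresponding unit eigenvector. The next ellipsoid consists of the points $\theta_c+Sb$ with
$$(1-1/m)\,|b-\langle e,b\rangle e|^2+16\big(\langle e,b\rangle-\langle e,y\rangle/\tau\big)^2\le1.$$
The ratio of its volume to that of $\mathcal E$ is $\frac14(1-1/m)^{-(m-1)/2}<\frac12$. It contains each point $\theta_c+Sb$ of $\mathcal E$ for which
$$|y-Gb|\le\Gamma/(4m^{3/2}),\tag{15}$$
because (15) implies $|\langle e,b\rangle-\langle e,y\rangle/\tau|\le1/(4\sqrt m)$.

Let $r_0=c_1m^{-2}\varepsilon\sigma^2$, with a small constant $c_1\in(0,1)$, and let $N=\lceil m\log_2((\sqrt m+1)/r_0)\rceil$. Updating is abandoned permanently if an update would make $A_t$ empty or would be the $(N+1)$st one.

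*Step III: the true parameter is retained.* Let $\mathcal B$ be the ball of radius $r_0$ about $\theta(\alpha^0)$. It lies in the first ellipsoid. Suppose that $\mathcal B\subset\mathcal E$ at the beginning of a phase.

The conditional mean of $X_t$ is $\bar X_t=\bar M_t^{-1/2}M^{\alpha^0}(z_t)\bar M_t^{-1/2}$. For $\theta=\theta_c+Sb\in\mathcal B$,
$$y-Gb=\sum s_t\Lambda_t^*(X_t-\bar X_t)+\sum s_t\Lambda_t^*(\bar X_t-\Phi_t\theta).\tag{16}$$
By (10) and (13), if $c_0$ and $c_1$ are small, then
$$|\bar X_t-\Phi_t\theta|\le C_d\,\zeta+Cr_0\sigma^{-2}\le\varepsilon/(16m^2).$$
Also $\sum s_t\omega_t\le2\Gamma/\varepsilon$. Thus the second sum in (16) has norm at most $\Gamma/(8m^2)$.

Conditionally on the past and on $v_t$, we have $X_t-\bar X_t=\xi\xi^T-E\xi\xi^T$ for a Gaussian vector $\xi$. By (11) and (12), $E|\xi|^2\le4(d+1)$. Consequently, conditionally,
$$E\exp\langle R,X_t-\bar X_t\rangle\le\exp(C|R|^2)\qquad\text{for }|R|\le1/C.$$
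Each coordinate of the first sum in (16) has the form $\sum\langle R_t,X_t-\bar X_t\rangle$, where $R_t$ is known before $x_{t+1}$, $|R_t|\le s_t\omega_t\le1$ and $\sum|R_t|^2\le2\Gamma$. Use the exponential supermartingale with a parameter equal to a small multiple of $m^{-2}$. It shows that this coordinate exceeds $\Gamma/(8m^2)$ in absolute value with probability at most $2\exp(-\Gamma/(Cm^4))$. If none of the $m$ coordinates does, then (15) holds throughout $\mathcal B$, so $\mathcal B$ lies in the next ellipsoid.

Take $\Gamma=Cm^4\log(N/\delta)$ with $C$ large. With probability at least $1-\delta$, none of the first $N+1$ phases ends by losing a point of $\mathcal B$. On this event a comparison of volumes shows that at most $N$ phases end. Hence updating is never abandoned, $\alpha^0\in A_t$ for all $t$, and $\sum_{t\ge0}s_t\omega_t^2\le2\Gamma(N+1)$. Now (9) follows from (14). ∎

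## 4. Adaptive control with estimation

The structural assumption is the following.

**(A3)** There are finitely many continuous real functions $\phi_i$ on $A$ and bounded Borel functions $f_i,g_i$ such that
$$f(x,\alpha,v)=\sum_i\phi_i(\alpha)f_i(x,v),\qquad g(x,\alpha,v)=\sum_i\phi_i(\alpha)g_i(x,v).$$

**Theorem 2.** *Assume (A1)–(A3) and let $\varepsilon,\delta\in(0,1/2)$. There is a strategy $v_t=u_t(x_t)$ whose Borel feedback $u_t$ changes at most $C\varepsilon^{-1}\log^2(1/\varepsilon)$ times and which has the following property. For every $\alpha^0\in A$ and $x_0\in E$, with probability at least $1-\delta$,*
$$\sum_{t<n}(c(z_t)-\lambda_{\alpha^0})\le\varepsilon n+\frac C\varepsilon\log^3\frac1\varepsilon\,\log\frac1{\varepsilon\delta}\qquad\text{for all }n.\tag{17}$$
*In particular, the feedback is fixed after a finite time, and the long run average cost is at most $\lambda_{\alpha^0}+\varepsilon$ with probability at least $1-\delta$.*

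*Proof.* After rescaling the $\phi_i$ and adding a constant function, (8) holds on $A$ with zero error.

Fix $J\ge1$ and let $\sigma_j=2^{-J}L^{-2^jJ}$ as in (4). For each $j=0,\dots,J$, run the estimator of Proposition 1 with $2^{-J}$, $\sigma_j$ and $\delta/(2J+2)$ in place of $\varepsilon$, $\sigma$ and $\delta$. Its set changes at most $C2^jJ$ times.

At time 0, and whenever one of these sets changes, choose $\alpha_t$ to minimize $\lambda_\alpha$ over their intersection. At all other times, or if the intersection is empty, keep the previous value. Let $u_t$ and $\Psi_t$ be the feedback and the function of Theorem 1 for $P^{\alpha_t}$. The feedback changes at most $C2^JJ$ times.

These choices can be made measurably. Indeed, the discounted values $V_j^\alpha(x)$ are jointly continuous in $(\alpha,x)$, and $\lambda_\alpha$ is continuous as the uniform limit of $2^{-j}V_j^\alpha(0)$.

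Let $\rho_{j,t}=\rho_{\sigma_j}(P^{\alpha_t}(z_t,\cdot),P^{\alpha^0}(z_t,\cdot))$ and $\ell=J+\log(1/\delta)$. With probability at least $1-\delta/2$ the conclusion of Proposition 1 holds for all the estimators. Then $\lambda_{\alpha_t}\le\lambda_{\alpha^0}$ for all $t$, and
$$\sum_{t<n}\rho_{j,t}^2\le C4^{-J}n+C2^jJ\ell\qquad\text{for all }j,n.\tag{18}$$
Use (5) with $\nu=P^{\alpha^0}(z_t,\cdot)$. On the same event,
$$c(z_t)-\lambda_{\alpha^0}\le\Psi_t(x_t)-\Psi_t(x_{t+1})+\xi_t+CJ2^{-J}+C\sum_{j=0}^J2^{J-j}\rho_{j,t}^2,$$
where $\xi_t=\Psi_t(x_{t+1})-P^{\alpha^0}\Psi_t(z_t)$ are bounded martingale differences.

Sum over $t<n$. The terms containing $\Psi_t$ telescope between changes of $\alpha_t$, and contribute at most $C2^JJ$. By (3), with probability at least $1-\delta/2$ the $\xi_t$ contribute at most $2^{-J}n+C2^J\ell$ for all $n$. In the last term the weight $2^{J-j}$ cancels the factor $2^j$ in (18). Therefore
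$$\sum_{t<n}(c(z_t)-\lambda_{\alpha^0})\le C_1J2^{-J}n+C2^JJ^2\ell\qquad\text{for all }n.$$
Take the least $J\ge1$ with $C_1J2^{-J}\le\varepsilon$. Then $J\le C\log(1/\varepsilon)$ and $2^J\le C\varepsilon^{-1}\log(1/\varepsilon)$, which gives both assertions. ∎

**Corollary 1.** *Assume (A1)–(A3).*

(i) *$R_n\le C\sqrt n\log^2n$ for $n\ge2$.*

(ii) *Let $\varepsilon\in(0,1/2)$ and $p=\varepsilon^2/(C\log^3(1/\varepsilon))$, with $C$ large enough. For each $n\ge p^{-1}\log(1/\varepsilon)$ there is a strategy as in Theorem 2 such that*
$$\sup_{\alpha\in A}\sup_{x\in E}P_x^\alpha\Big\{n^{-1}\sum_{t<n}c(z_t)>\lambda_\alpha+2\varepsilon\Big\}\le e^{-np}.$$

*Proof.* For (i) take $\varepsilon=n^{-1/2}\log^2n$ and $\delta=1/n$ in (17), with $n$ large. For (ii) take $\delta=e^{-np}$. Then $\log(1/(\varepsilon\delta))\le2np$, so the last term in (17) is at most $\varepsilon n$. ∎

**Remark 1.** Theorem 2 does not contain the results of [3] for (1), in which $f$ is merely continuous and the feedbacks are continuous. Moreover, only the number of changes is bounded here, and the time of the last change need not be a stopping time. No computational efficiency is claimed.

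## 5. Adaptive control with observation of cost

Without (A3), the parameter set is divided into pieces on which (8) holds. Wrong pieces are rejected by means of the observed cost.

**Theorem 3.** *Assume (A1) and (A2), and let $A=[0,1]^k$.*

(i) *If $f$ and $g$ have bounded continuous derivatives in $\alpha$ up to an integer order $r\ge1$, then*
$$\limsup_{n\to\infty}\frac{\log n}{n}R_n\le\frac kr\,D\log L.$$

(ii) *If $f$ and $g$ have bounded extensions that are holomorphic in $\alpha$ on a complex neighbourhood of $A$ independent of $z$, then $R_n\le Cn^{1-\kappa}$ with $\kappa=1/(14k+9)$.*

*Proof. Step I.* Fix integers $2\le H\le n$, and let $\varepsilon=H^{-4}$ and $\sigma=\varepsilon L^{-H}$. Suppose that $A$ is the union of $K$ closed cubes on each of which (8) holds, with common $m$ and $B$. It will be shown that
$$R_n\le(D+CH^{-2})\,n/H+CK(mH)^7\log n.\tag{19}$$

Run the estimator of Proposition 1 for each cube with $\delta=1/n$, and divide time into blocks of length $H$. At the beginning of a block, choose an unrejected cube and a point $\alpha$ of its current set so that $\lambda_\alpha$ is least. During the block use the optimal $H$-step control for $\alpha$. Then add
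$$(\text{cost of the block})-H\lambda_\alpha-D-C_2H^{-2}$$
to an account kept for that cube, which starts at 0. Reject the cube when its account exceeds $b=C_2(mH)^7\log n$. If all cubes are rejected, use any control.

Let $F_i^\alpha$ be the optimal expected cost of $i\le H$ steps. It is bounded by $CH$ and has Lipschitz constant at most $CL^H$. By (A2), $F_H^\alpha\le H\lambda_\alpha+D$. Lemma 2, applied to $F_i^\alpha/H$ with $a=\varepsilon$, gives
$$|(P^{\alpha^0}-P^\alpha)F_i^\alpha(z)|\le CH\Big(\varepsilon+\varepsilon^{-1}\rho_\sigma^2\big(P^\alpha(z,\cdot),P^{\alpha^0}(z,\cdot)\big)\Big).\tag{20}$$
By dynamic programming, the cost of a block that starts at time $s$ equals
$$F_H^\alpha(x_s)+\sum_{i=0}^{H-1}\big[F_{H-i-1}^\alpha(x_{s+i+1})-P^\alpha F_{H-i-1}^\alpha(z_{s+i})\big].$$
Each bracket is the sum of a martingale difference bounded by $CH$ and a term estimated in (20).

Consider a cube that contains $\alpha^0$. Its set changes during at most $N\le Cm^2H$ blocks, and in each of these the terms estimated in (20) total at most $CH^2$. Use (9) and (20) for the other blocks assigned to this cube. Use (3) with $a=H\varepsilon$ for the martingale differences of all its blocks. With probability at least $1-2/n$, for every $l$ the brackets in its first $l$ blocks total at most
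$$CH^2\varepsilon\,l+CH^2N+CH\varepsilon^{-1}m^4N\log(Nn)\le CH^{-2}l+C(mH)^7\log n.$$

For large $C_2$ this cube is therefore never rejected on that event, and every chosen $\alpha$ satisfies $\lambda_\alpha\le\lambda_{\alpha^0}$. No account ever exceeds $b+CH$. Adding the $K$ accounts proves (19), since the last incomplete block and the exceptional event contribute at most $CH$.

*Step II.* For (i), use Taylor polynomials of degree $r-1$ on cubes whose side is a small multiple of $(\varepsilon\sigma)^{1/r}$. Then $m$ and $B$ are bounded and $K\le CH^{8k/r}L^{Hk/r}$. Given $\eta\in(0,1)$, take $H=\lfloor\eta r\log n/(k\log L)\rfloor$. The last term in (19) is at most $n^\eta$ times a power of $\log n$. Let $n\to\infty$ and then $\eta\to1$.

For (ii), fix finitely many cubes so small that, in coordinates in which a cube is $[-1,1]^k$, the extensions are defined on the closed polydisc of radius 2. The Taylor coefficient with multi-index $i$ is then at most $C2^{-(i_1+\dots+i_k)}$. Keep the monomials of degree at most $C_3H$ in each variable, where $C_3$ is an integer with $2^{C_3}\ge2L$. For large $H$, (8) holds with bounded $B$ and $m\le CH^{2k}$. Now (19) gives $R_n\le Cn/H+CH^{14k+7}\log n$. Take $H=\lfloor n^\kappa\rfloor$. ∎

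The exponent $\kappa$ is not claimed to be optimal.

## 6. Examples

The first model shows that Corollary 1 is sharp up to logarithms. The second shows that the constant in Theorem 3(i) is attained.

**Model I.** Let $d=1$, $U=\{-1,1\}$, $A=[-1,1]$, $x_{n+1}=\alpha^0v_n+w_n$ and $c(x,v)=\arctan x$. The function $\psi(a)=E\arctan(a+w_0)$ is odd, and $\psi(a)\ge a/C$ on $[0,1]$. Assumptions (A1)–(A3) hold with $\lambda_\alpha=-\psi(|\alpha|)$ and $h_\alpha=\pi/2+\arctan$.

Start at $x_0=0$, and let $T$ be the number of times $t<n$ with $v_t=1$. The expected regret of $n+1$ steps is at least $2\psi(a)E^aT$ under $\alpha^0=a>0$, and at least $2\psi(a)E^{-a}(n-T)$ under $\alpha^0=-a$. The two laws of the first $n$ transitions have relative entropy $2a^2n$. The Bretagnolle–Huber inequality [13, Ch. 2] gives
$$P^a\{T\ge n/2\}+P^{-a}\{T<n/2\}\ge\tfrac12e^{-2a^2n}.$$
With $a=n^{-1/2}$ it follows that $R_{n+1}\ge\sqrt n/C$.

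For $\alpha^0=0$ the costs after time 0 are independent and identically distributed under every strategy. By Cramér's theorem, the exponent $p$ in Corollary 1(ii) cannot exceed $C\varepsilon^2$ for small $\varepsilon$.

**Model II.** This is an unstable scalar system that can be reset at a fixed cost. The amplification of a small error by repeated multiplication by $L$ is taken from the finite horizon lower bound in [9].

Let $d=1$, $g=0$, $A=[0,1]^k$ and $U=A\cup\{*\}$, where $*$ is an isolated point. Define
$$f(x,\alpha,*)=L\max\{-1,\min\{x,1\}\},\qquad c(x,*)=D\min\{1,|x|\},$$
and, for $v\in A$,
$$f(x,\alpha,v)=\sum_{j\ge1}L^{-j}\psi_j(\alpha_1)\big[1-\chi((v-\alpha)/s_j)\big],\qquad c(x,v)=D.$$
Here $\chi$ is smooth, $\chi(0)=1$, and $\chi$ vanishes outside $(-1,1)^k$. The $\psi_j$ are rescaled copies of one smooth function, supported in $(1/(j+1),1/j)$ and equal to 1 on the middle third of that interval. The numbers $s_j>0$ are specified in the theorem.

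**Theorem 4.** *For all $k\ge1$, $L>1$ and $D>0$, Model II satisfies (A1) and (A2).*

(i) *If $r\ge1$ is an integer and $s_j=jL^{-j/r}$, then the hypothesis of Theorem 3(i) holds and*
$$\lim_{n\to\infty}\frac{\log n}{n}R_n=\frac kr\,D\log L.$$

(ii) *If $s_j=\exp(-j^{2/3})$, then $f$ has bounded continuous derivatives in $\alpha$ of every order, and $R_n\ge n/\log^2n$ for large $n$.*

*Proof.* The terms of the series have disjoint supports. The derivatives of order $i$ of the $j$th term are bounded by $C_iL^{-j}(j^2+s_j^{-1})^i$. This tends to zero as $j\to\infty$, for $i\le r$ in case (i) and for all $i$ in case (ii). This proves the stated regularity.

Assumption (A1) is immediate. Since $f(x,\alpha,\alpha)=0$, and $f(x,\alpha,*)=0$ exactly when $x=0$, equation (2) holds with $\lambda_\alpha=0$ and $h_\alpha(x)=D\,1_{\{x\ne0\}}$.

For large $j$ choose $K_j\ge j^{-2}s_j^{-k}/C$ parameters that satisfy $\psi_j(\alpha_1)=1$ and are $2s_j$-separated in the maximum norm. Consider the reference system in which $*$ acts as before and every $v\in A$ leads to the state $L^{-j}$. Fix a strategy and the value of its randomization, and run it on this system for $n$ steps from $x_0=1$.

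Each control used is at distance less than $s_j$ from at most one chosen parameter. Hence, for all but at most $n$ of these parameters, the true trajectory equals the reference trajectory.

The reference states are at least $L^{-j}$. After $j$ consecutive uses of $*$ the state is at least 1, and there every control costs $D$. Thus any $j+1$ consecutive steps cost at least $D$. Averaging over the chosen parameters and the randomization gives
$$R_n\ge(1-n/K_j)\,D\lfloor n/(j+1)\rfloor.$$

Take the least large $j$ for which $j^{-2}s_j^{-k}/C\ge n\log n$. In case (i), $j\sim r\log n/(k\log L)$, and Theorem 3(i) gives the matching upper bound. In case (ii), $j\sim(k^{-1}\log n)^{3/2}$, which proves the assertion. ∎
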